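\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\HH{\mathbb H}
\def\bG{\mathbf G}
\def\bM{\mathbf M}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Stationary subspaces of large random covariance processes with many modes:
exact dimension and contiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A vector time series with varying covariance can have stationary linear
combinations even when none were built into it. We ask how many. Suppose that the
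covariance matrix of a $p$-vector series varies along $m$ modes, drawn independently
from the Gaussian orthogonal ensemble. We prove that, with probability tending to one
as $p\to\infty$, uniformly over $m\ge100$, the dimension of the stationary subspace is
exactly $\max\{0,\lfloor(2p-m)/(m+2)\rfloor\}$. Equivalently, $m\ge 100$ random real
quadrics contain a real linear space as large as the count of parameters allows. The
local dimensions, or pseudo nullities, are all $p/2+o(p)$ when $m=o(p^2)$. For
$m\ge100$, we also show that a stationary subspace of any dimension below
$(2p-m)/(m+2)$ can be planted so that the planted and the original models are mutually
contiguous. The cases $3\le m\le 99$ are not settled.
\end{abstract}

\section{Introduction}
\label{s:intro}

This work concerns the amount of stationarity that a nonstationary vector time series
has by accident. The setting is the varying covariance (VC) model
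\begin{equation}\label{e:vc}
X_t=A\Big(\frac tT\Big)Y_t,\qquad t=1,\ldots,T,
\end{equation}
with i.i.d.\ $p$-vectors $Y_t$ of mean zero and identity covariance. Write
$A^2(u)=A(u)A(u)'$ and $M(u)=A^2(u)-\int_0^1A^2(v)dv$. Stationary subspace analysis
(SSA) asks for a matrix $B$, with as many orthonormal columns as possible, such that
\begin{equation}\label{e:ss}
B'M(u)B=0\quad\mbox{for all } u\in(0,1).
\end{equation}
The largest number $d$ of columns is the global dimension of the model. Imposing
\eqref{e:ss} at a single $u$ gives the local dimension $d(u)$.

SSA goes back to \citet{vb09}. \citet{spp19} studied it for the model \eqref{e:vc}.
They called $d(u)$ the pseudo nullity of $M(u)$ and showed that
\begin{equation}\label{e:pn}
d(u)=d_0(u)+\min(d_+(u),d_-(u)),
\end{equation}
where $d_0(u),d_+(u),d_-(u)$ count the zero, positive and negative eigenvalues of
$M(u)$. The second term in \eqref{e:pn} counts combinations in which a rising variance
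cancels a falling one. Such combinations need no special structure: a large random
symmetric matrix has pseudo nullity about $p/2$. It is then natural to ask how much of
this cancellation survives when one subspace has to serve for all $u$.

If the matrices $M(u)$ span a space of dimension $m$, then \eqref{e:ss} imposes
$mk(k+1)/2$ equations on a $k$-dimensional subspace, which has $k(p-k)$ parameters. The
largest $k$ for which the equations do not outnumber the parameters is
\begin{equation}\label{e:dstar}
d^*(p,m)=\max\Big\{0,\Big\lfloor\frac{2p-m}{m+2}\Big\rfloor\Big\}.
\end{equation}
Over the complex numbers, this is the answer for $m\ge2$ generic matrices
\citep{dm98}. \citet{kl13}, also over the complex numbers, used the same count to decide
when a stationary subspace that is assumed to exist is unique. These results give no
real solutions. Indeed, there are none on the open set of models in which the span of
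the $M(u)$ contains a definite matrix.

Less is known over the reals. For two quadrics, the real linear spaces are governed by
the signatures in the pencil \citep{hkt22,js24}. For many random quadrics, \citet{br22}
obtained a common zero when $m\le c\sqrt p$, and the concentration theorem of
\citet{subag23} gives one for all $m\le p-1$. This settles $k=1$. Average Betti numbers
of intersections of random quadrics, and average numbers of real lines on random
hypersurfaces, were studied by \citet{ll13} and \citet{bllp19}. For $m\ge3$ and
$k\ge2$, we know of no determination of the real threshold, even to first order. Note
that choosing the columns of $B$ one at a time generically spends $m+1$ dimensions per
column. It stops near $p/(m+1)$, about half of $d^*(p,m)$ for large $m$.

We obtain three results for models whose $m$ modes of variation are independent
Gaussian symmetric matrices. First, the global dimension equals $d^*(p,m)$ with
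probability tending to one as $p\to\infty$, uniformly over $m\ge100$
(Theorem \ref{t:main}). This covers fixed $m$, where the dimension is proportional to
$p$, and the critical case with exactly as many equations as parameters. Second, for
$m\ge100$ and $k<(2p-m)/(m+2)$, an explicit model with a planted stationary subspace of
dimension $k$ and the model without one are mutually contiguous
(Theorem \ref{t:contig}). Third, if $m\ge100$ and $m=o(p)$, every local dimension
exceeds the global one by the asymptotic factor $(m+2)/4$ (Corollary \ref{c:gap}).

The rest of the paper is organized as follows. Section \ref{s:model} defines the random
model and gives the upper bound and the local dimensions. Section \ref{s:plant}
introduces the planted model and proves contiguity. Section \ref{s:global} determines
the global dimension, and Section \ref{s:concl} lists what remains open. The technical
estimates are proved in Appendix \ref{s:proofs}.

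\section{Random model and its stationary dimensions}
\label{s:model}

Let $\HH$ be the space of $m$-tuples $\bM=(M_1,\ldots,M_m)$ of real symmetric
$p\times p$ matrices, with the inner product $\sum_i\tr(M_iN_i)$. Let $\gamma$ be the
standard Gaussian measure on $\HH$. If $\bG=(G_1,\ldots,G_m)$ has law $\gamma$, then the
$G_i$ are independent matrices from the Gaussian orthogonal ensemble.

\begin{definition}
The \textit{joint pseudo nullity} $d(\bM)$ is the largest $k$ for which there is a real
$p\times k$ matrix $B$ with $B'B=I_k$ and $B'M_iB=0$, $i=1,\ldots,m$.
\end{definition}

\begin{definition}
The \textit{random VC model with $m$ modes} is the model \eqref{e:vc} with
\begin{equation}\label{e:rvc}
A^2(u)=\Sigma+\sigma\sum_{i=1}^m\varphi_i(u)G_i,
\end{equation}
where $\bG$ has law $\gamma$ and is independent of the $Y_t$. Here $\Sigma$ is positive
definite. The functions $\varphi_i$ are bounded and linearly independent, integrate to
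zero and have no common zero. The scale $\sigma=\sigma(\bG)>0$ is small enough for
$A^2(u)$ to be positive definite.
\end{definition}

In this model the matrices $M(u)$ have the same span as the $G_i$, so the global
dimension is $d(\bG)$. For $m\le p(p+1)/2$, this span is uniformly distributed among the
$m$-dimensional spaces of symmetric matrices. An invertible mixing of the components of
$X_t$ changes neither the global nor the local dimensions.

For a candidate dimension $k\ge1$, we set throughout
\begin{equation}\label{e:params}
q=p-k,\qquad \kappa=\frac{2q-m(k+1)}4 .
\end{equation}
The excess of parameters over equations is $2k\kappa$, and $k\le d^*(p,m)$ if and only
if $\kappa\ge0$. The upper bound is the usual dimension count.

\begin{proposition}\label{p:upper}
For all $p$ and $m$, we have $d(\bG)\le d^*(p,m)$ almost surely.
\end{proposition}

\begin{proof}
The pairs $(V,\bM)$, where $\dim V=k$ and all the forms $M_i$ vanish on $V$, make up a
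vector bundle over the Grassmannian. Its total dimension is $\dim\HH+2k\kappa$. If
$\kappa<0$, its projection to $\HH$ has measure zero.
\end{proof}

The local dimensions do not depend on $m$ to first order. The next result follows from
standard concentration arguments, given in Appendix \ref{s:proof-local}.

\begin{proposition}\label{p:local}
If $p\to\infty$ and $m=o(p^2)$, then $\sup_{u}|d(u)/p-1/2|\to0$ in probability in the
model \eqref{e:rvc}.
\end{proposition}

\section{Planted stationary subspace and its likelihood ratio}
\label{s:plant}

In this section we construct a law on $\HH$ under which a stationary subspace is
present, and compare it with $\gamma$. Unless stated otherwise, we assume that
\begin{itemize}
\item[(D)] $m\ge100$, $k\ge1$ and $\kappa\ge0$.
\end{itemize}
With $\lambda=k/q$, Assumption (D) implies
\begin{equation}\label{e:lambda}
m\lambda\le2,\qquad \lambda\le0.02,\qquad m\le q.
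\end{equation}
The letters $C,c$ denote positive absolute constants that may change between lines, and
``large $p$'' means that $p$ exceeds an absolute constant. We write $\|\cdot\|_2$ for
the $L^2$ norm of a random variable, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and
Frobenius norms.

\subsection{Balanced planting}
\label{s:balanced}

For a $k$-dimensional subspace $V$ with orthogonal projection $P_V$, define
\begin{equation}\label{e:Q}
Q_V=P_V-\lambda(I_p-P_V),\qquad\mbox{so that}\qquad
\tr Q_V=0,\quad Q_V^2=(1-\lambda)Q_V+\lambda I_p .
\end{equation}
Let ${\cal Q}_V$ be the operator on $\HH$ that maps each $M_i$ to $Q_VM_iQ_V$.

\begin{definition}\label{d:plant}
Let $1\le k\le p/2$ and $0\le t\le1$. The \textit{planted law} $\nu_t$ is the mixture of
the Gaussian laws ${\cal N}(0,I-t{\cal Q}_V)$ on $\HH$ over a uniformly distributed $V$.
For $t<1$, we write $L_t=d\nu_t/d\gamma$.
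\end{definition}

To sample from $\nu_1$, write each $G_i$ in blocks along $V\oplus V^\perp$. Set the
$(V,V)$ block to zero, multiply the off-diagonal blocks by $(1+\lambda)^{1/2}$, and
multiply the remaining block by $(1-\lambda^2)^{1/2}$. In particular, $d(\bM)\ge k$
almost surely under $\nu_1$.

Let $V_1,V_2$ be independent uniform $k$-dimensional subspaces and put
$Z=Q_{V_1}Q_{V_2}$. Let $\xi_1,\ldots,\xi_p$ be the eigenvalues of $Z$, which have
modulus at most one, and let $s_j=\tr Z^j$. Define
\begin{equation}\label{e:Phi}
\Phi_\tau=\prod_{i\le l}(1-\tau\xi_i\xi_l)^{-m/2}
=\exp\Big\{\frac m4\sum_{j\ge1}\frac{\tau^j}j\,(s_j^2+s_{2j})\Big\}.
\end{equation}

\begin{lemma}\label{l:second}
For $0\le t<1$, we have $\int L_t^2\,d\gamma=\EE\Phi_{t^2}<\infty$.
\end{lemma}

\begin{proof}
The operators $S_i=I-t{\cal Q}_{V_i}$ have eigenvalues in $(0,2)$. The
$\gamma$-integral of the product of the two Gaussian likelihood ratios is therefore
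$$
\{\det S_1\det(S_1^{-1}+S_2^{-1}-I)\det S_2\}^{-1/2}
=\det(I-t^2{\cal Q}_{V_1}{\cal Q}_{V_2})^{-1/2}.
$$
On each of the $m$ components, ${\cal Q}_{V_1}{\cal Q}_{V_2}$ is the map
$M\mapsto ZMZ'$, whose eigenvalues are $\xi_i\xi_l$, $i\le l$. It remains to average over
$V_1,V_2$, and to note that $\Phi_{t^2}$ is bounded.
\end{proof}

\begin{remark}\label{r:why}
The obvious planting only sets the $(V,V)$ blocks to zero, which amounts to using $P_V$
in place of $Q_V$. Then $s_j\ge0$ and $\EE s_1=k^2/p$, so the second moment is at least
$\exp\{t^2mk^4/(4p^2)\}$. This is exponentially large in $p^2$ when $k$ is proportional
to $p$. With the choice \eqref{e:Q}, every $s_j$ is the trace of an alternating product
of independently rotated traceless matrices. Asymptotic freeness \citep{voi91} then
suggests that the leading terms of all the $s_j$ vanish at once.

Balancing a second moment and planting quietly are familiar ideas from random
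constraint satisfaction \citep{ap04,kz09}. Determinant formulas like that of
Lemma \ref{l:second} are standard for spiked models \citep{pwbm18}.
\end{remark}

\subsection{Bounds on the second moment}
\label{s:bounds}

Let $r=\max(5\lambda,0.01)$, so that $0.01\le r\le0.1$. Let ${\cal E}$ be the event that
$\max_i|\xi_i|\le r$. For $0\le\tau<1$, put
\begin{equation}\label{e:Lambda}
\Lambda(\tau)=\int_0^1\frac{(1-\zeta^2)^\kappa}{1-\tau\zeta^2}\,d\zeta
\ \le\ 1+\log\frac1{1-\tau}.
\end{equation}
If $\kappa>0$, then $\kappa\ge1/4$ and $\Lambda(\tau)\le4$ for all $\tau<1$. The next two
propositions are the main estimates of the paper. They are proved in Appendices
\ref{s:proof-out} and \ref{s:proof-in}.

\begin{proposition}\label{p:out}
Assume (D) and let $\epsilon_q=150e^{-q/5000}$. For $0\le\tau<1$,
$$
\EE[\Phi_\tau;{\cal E}^c]\le\big\{(1+\epsilon_q\Lambda(\tau))^k-1\big\}\,
\EE[\Phi_\tau;{\cal E}].
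$$
In particular, taking $\tau=0$, we have $\PP({\cal E}^c)\le Ce^{-cp}$.
\end{proposition}

\begin{proposition}\label{p:in}
Assume (D). For large $p$ and all complex $\tau$ with $|\tau|\le1.1$, we have
$|\EE[\Phi_\tau;{\cal E}]|\le C$.
\end{proposition}

\subsection{Contiguity}
\label{s:contig}

A bounded second moment shows that events which are rare under $\gamma$ are rare under
$\nu_t$. We need the converse. It comes from the fact that Proposition \ref{p:in} holds
beyond $|\tau|=1$, through the following dimension-free lemma.

\begin{lemma}\label{l:small}
Given $R_0>1$, $C_0\ge1$ and $\delta>0$, there is $\epsilon>0$ with the following
property. Let $f$ be a polynomial in any finite number of independent standard normal
variables, and let $f_n$ be its Hermite component of degree $n$. If $\EE f=1$ and
$\sum_nR_0^n\|f_n\|_2^2\le C_0$, then $\PP(|f|\le\epsilon)\le\delta$.
\end{lemma}

\begin{proof}
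Let $G,\widetilde G$ be independent standard normal vectors and put
$g(\phi)=f(G\cos\phi+\widetilde G\sin\phi)$. This is a stationary process on the circle
with $\EE g(0)g(\phi)=\sum_n\|f_n\|_2^2\cos^n\phi$. The Fourier coefficients of
$\cos^n\phi$ are nonnegative, sum to one and vanish beyond order $n$. Hence the Fourier
coefficients of $g$ satisfy $\EE\sum_jR_0^{|j|}|\widehat g_j|^2\le C_0$.

Set $\eta=\delta/(8C_0)$. With probability at least $1-\eta$, $g$ lies in the set
${\cal K}$ of real functions with $\sum_jR_0^{|j|}|\widehat g_j|^2\le C_0/\eta$. This set
is compact in the uniform norm and consists of analytic functions. There is $\epsilon>0$
such that, for every $g\in{\cal K}$ with $\max g\ge1/2$, the set $\{|g|\le\epsilon\}$
has normalized length at most $\eta$. Otherwise a uniform limit of such functions would
be a nonzero analytic function vanishing on a set of positive length.

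Since $g(\phi)$ and $g(\phi+\pi/2)$ are independent,
$$
\PP(|f|\le\epsilon)\,\PP(f\ge1/2)
=\EE\int_0^{2\pi}1\{|g(\phi)|\le\epsilon,\ g(\phi+\pi/2)\ge1/2\}\frac{d\phi}{2\pi}
\le2\eta.
$$
Finally, $1=\EE f\le1/2+\{C_0\PP(f\ge1/2)\}^{1/2}$ gives $\PP(f\ge1/2)\ge1/(4C_0)$.
\end{proof}

\begin{proposition}\label{p:contig}
Let $p\to\infty$, with $m,k,t$ depending on $p$, and assume (D). Suppose that either
$t<1$ and $\Lambda(t^2)\le p^4$, or $t=1$ and $\kappa>0$. Then $\nu_t$ and $\gamma$ are
mutually contiguous. That is, for any Borel sets $E_p$, we have $\nu_t(E_p)\to0$ if and
only if $\gamma(E_p)\to0$.
\end{proposition}

\begin{proof}
If $\bM$ has law $\nu_t$ and $\widetilde\bG$ is independent with law $\gamma$, then
comparing covariances given $V$ shows that
\begin{equation}\label{e:OU}
\bM\cos\phi+\widetilde\bG\sin\phi\quad\mbox{has law}\quad\nu_{t\cos^2\phi}.
\end{equation}
On densities, this operation multiplies the Hermite component of degree $n$ by
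$\cos^n\phi$. Since $L_t$ is even, it follows that $L_t=\sum_nt^n\ell_n$ for $t<1$, where
$\ell_0=1$ and $\ell_n$ is a Hermite component of degree $2n$ that does not depend on
$t$. By Lemma \ref{l:second}, $\|\ell_n\|_2^2=a_n+b_n$, where $a_n$ and $b_n$ are the
coefficients of $\tau^n$ in $\EE[\Phi_\tau;{\cal E}]$ and $\EE[\Phi_\tau;{\cal E}^c]$.

Proposition \ref{p:in} and Cauchy's estimate give $|a_n|\le C(1.1)^{-n}$. Since
$|\xi_i|\le1$, the coefficient of $\tau^n$ in $\Phi_\tau$ has modulus at most
$(\dim\HH)^n\le p^{3n}$. Thus $|b_n|\le Cp^{3n}e^{-cp}$, and
\begin{equation}\label{e:low}
\sum_{n\le\sqrt p}(1.05)^n\|\ell_n\|_2^2\le C.
\end{equation}
Put $f=\sum_{n\le\sqrt p}t^n\ell_n$. By Propositions \ref{p:out} and \ref{p:in},
\begin{equation}\label{e:approx}
\|L_t-f\|_2^2\le\sum_{n>\sqrt p}|a_n|+\sum_{n\le\sqrt p}|b_n|
+\EE[\Phi_{t^2};{\cal E}^c]\to0,
\end{equation}
uniformly over $t<1$ with $\Lambda(t^2)\le p^4$. If $\kappa>0$, this covers all $t<1$, so
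$\sum_n\|\ell_n\|_2^2<\infty$. As $t\uparrow1$, $L_t$ then converges in $L^2$ and $\nu_t$
converges weakly to $\nu_1$. Hence $\nu_1$ has the density $L_1=\sum_n\ell_n$, and
$\|L_t-f\|_2\to0$ holds for $t=1$ as well.

For a Borel set $E$ and any $\epsilon>0$, we now have
$\nu_t(E)\le C\gamma(E)^{1/2}$ and
$$
\gamma(E)\le\gamma(|f|\le\epsilon)+\epsilon^{-1}\big(\nu_t(E)+\|L_t-f\|_2\big).
$$
By \eqref{e:low} and Lemma \ref{l:small} with $R_0=\sqrt{1.05}$, the first term on the
right tends to zero with $\epsilon$, uniformly over large $p$.
\end{proof}

The case $t=1$, together with Proposition \ref{p:upper}, gives the main result of this
section.

\begin{theorem}\label{t:contig}
Let $p\to\infty$, with $m\ge100$ and $1\le k\le p/2$ depending on $p$. If
$k<(2p-m)/(m+2)$, then $\nu_1$ and $\gamma$ are mutually contiguous. If
$k>(2p-m)/(m+2)$, then they are mutually singular for every $p$.
\end{theorem}

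\section{Global dimension of the random model}
\label{s:global}

\subsection{Exact value of the joint pseudo nullity}

Theorem \ref{t:contig} transfers the planted subspace to the law $\gamma$ when
$\kappa>0$. When $\kappa=0$, our bound on the second moment diverges as $t\uparrow1$, but
only as a power of a logarithm. This divergence is absorbed by a stability property of
the sets
$$
{\cal S}_\delta=\Big\{\bM\in\HH:\ \min_{B'B=I_k}\sum_{i=1}^m\|B'M_iB\|_F^2\le\delta^2\Big\},
\qquad\delta\ge0.
$$
Note that ${\cal S}_\delta$ decreases to ${\cal S}_0=\{d(\bM)\ge k\}$ as
$\delta\downarrow0$. The argument for the next lemma is that of \citet{kane11}.

\begin{lemma}\label{l:stable}
Let $\bG,\widetilde\bG$ be independent with law $\gamma$, and put
$\bG_\phi=\bG\cos\phi+\widetilde\bG\sin\phi$. For all $\delta,\phi\ge0$, the probability
that exactly one of $\bG_0,\bG_\phi$ lies in ${\cal S}_\delta$ is at most
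$11^{pk+3}\phi$.
\end{lemma}

\begin{proof}
By \citet{milnor64}, a real algebraic subset of $\RR^n$ defined by polynomials of degree
at most $6$ has at most $6\cdot11^{n-1}$ connected components. Fix $\bG,\widetilde\bG$
and apply this to the set of $(x_1,x_2,x_3,B)\in\RR^{pk+3}$ with
$$
x_1^2+x_2^2=1,\qquad B'B=I_k,\qquad
\sum_i\|B'(x_1G_i+x_2\widetilde G_i)B\|_F^2+x_3^2=\delta^2.
$$
It follows that $\{\psi:\bG_\psi\in{\cal S}_\delta\}$ is a union of at most $11^{pk+3}$
arcs. The angles $\psi$ for which exactly one of $\bG_\psi,\bG_{\psi+\phi}$ lies in
${\cal S}_\delta$ thus have total length at most $2\cdot11^{pk+3}\phi$. The law of
$(\bG_\psi,\bG_{\psi+\phi})$ does not depend on $\psi$, and averaging over $\psi$ gives
the result.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{t:main}
Let $\bG$ consist of $m$ independent $p\times p$ matrices from the Gaussian orthogonal
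ensemble, and let $d^*(p,m)$ be given by \eqref{e:dstar}. Then
$$
\lim_{p\to\infty}\ \inf_{m\ge100}\ \PP\big(d(\bG)=d^*(p,m)\big)=1.
$$
\end{theorem}

\begin{proof}
Take any sequence $m=m_p\ge100$ and let $k=d^*(p,m)$. By Proposition \ref{p:upper}, we
may assume that $k\ge1$, so that (D) holds, and we have to show that
$\gamma({\cal S}_0)\to1$.

Put $t_i=\cos^2(2^{-i})$. By \eqref{e:Lambda}, $\Lambda(t_i^2)\le2i+3$. Hence, for large
$p$, Propositions \ref{p:out} and \ref{p:in} give $\|L_{t_{i+1}}\|_2^2\le C(2i+6)^k$. The
law $\nu_{t_i}$ is obtained from $\nu_{t_{i+1}}$ through \eqref{e:OU} with an angle
$\phi\le2^{-i}$. By the Cauchy--Schwarz inequality and Lemma \ref{l:stable},
$$
|\nu_{t_i}({\cal S}_\delta)-\nu_{t_{i+1}}({\cal S}_\delta)|
\le\EE\big[L_{t_{i+1}}(\bG_0)\,|1_{{\cal S}_\delta}(\bG_\phi)-1_{{\cal S}_\delta}(\bG_0)|\big]
\le\big\{C(2i+6)^k\,11^{pk+3}\,2^{-i}\big\}^{1/2}.
$$
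Let $\eta_p$ be the sum of the right-hand side over $i\ge p^3$. It does not depend on
$\delta$, and it tends to zero because $k\le p$.

For fixed $p$ and $\delta>0$, we have $\nu_{t_i}({\cal S}_\delta)\to1$ as $i\to\infty$,
since the $(V,V)$ blocks have variance $1-t_i$. With $t=t_{p^3}$, it follows that
$\nu_t({\cal S}_\delta)\ge1-\eta_p$. Letting $\delta\downarrow0$ gives
$\nu_t({\cal S}_0)\ge1-\eta_p$. Since $\Lambda(t^2)\le2p^3+3\le p^4$,
Proposition \ref{p:contig} yields $\gamma({\cal S}_0)\to1$.
\end{proof}

\subsection{Implications for stationary subspace analysis}

Theorem \ref{t:main} and Proposition \ref{p:local} determine the gap between the two
notions of dimension.

\begin{corollary}\label{c:gap}
In the model \eqref{e:rvc}, let $p\to\infty$ with $m\ge100$ and $m=o(p)$. Then, uniformly
in $u$,
$$
\frac{d(u)}{d}=\frac{m+2}4\,(1+o_{\PP}(1)).
$$
\end{corollary}

\begin{remark}
The dimension tests of \citet{spp19} are based on $d(u)$. As those authors point out,
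the tests lead to $d$ provided that the local stationary subspaces can be taken equal
for all $u$. In the setting of Corollary \ref{c:gap}, this proviso fails with probability
tending to one, although there is a stationary subspace of dimension about $2p/(m+2)$.
That subspace is due entirely to cancellation, since the matrices $M(u)$ almost surely
have no common null vector.
\end{remark}

\begin{remark}
Suppose that the modes in \eqref{e:rvc} are drawn either from $\gamma$ or from $\nu_1$,
with $m\ge100$ and $k<(2p-m)/(m+2)$. Given the modes, the rejection probability of a test
based on $X_1,\ldots,X_T$ is a function on $\HH$ with values in $[0,1]$. By
Theorem \ref{t:contig}, a test whose level tends to zero has power tending to zero,
however large $T$ is.
\end{remark}

\section{Concluding remarks}
\label{s:concl}

For large random VC models with at least $100$ modes, the global dimension is given
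exactly by the count of parameters, as it is over the complex numbers. The proof
compares the model with a planted one whose covariance is built from the centered
projection \eqref{e:Q}.

Several questions remain. The constant $100$ has not been optimized. For $3\le m\le99$,
adding independent modes gives only $d^*(p,100)\le d(\bG)\le d^*(p,m)$ with probability
tending to one, and we do not know the exact value. The results are asymptotic, and the
constants in the proofs give no useful bound for moderate $p$. Finally, the proof is not
constructive and relies on Gaussian modes. It would be interesting to find a subspace of
dimension close to $d^*(p,m)$ in polynomial time, and to treat Wishart modes.

\appendix
\section{Proofs}
\label{s:proofs}

\subsection{Proof of Proposition \ref{p:local}}
\label{s:proof-local}

For $a\in\RR^m$, write $G(a)=\sum_ia_iG_i$. Fix $\epsilon>0$, and let
$\chi(x)=\min(1,x_+/\epsilon)$ and $H(N)=p^{-1}\tr\chi(N/\sqrt p)$. By the
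Hoffman--Wielandt inequality, $H$ is Lipschitz with constant $1/(\epsilon p)$ in the
Frobenius norm.

For unit vectors $a,b$, the matrices $U=G((a+b)/2)$ and $D=G((a-b)/2)$ are independent.
Given $U$, the difference $H(G(a))-H(G(b))=H(U+D)-H(U-D)$ is an odd Lipschitz function of
$D$. By Gaussian concentration it is sub-Gaussian with parameter $|a-b|/(\epsilon p)$.
Dudley's entropy bound then gives
$$
\EE\sup_{|a|=1}|H(G(a))-H(G_1)|\le\frac{C\sqrt m}{\epsilon p}\to0 .
$$
By the semicircle law, $H(G_1)$ converges in probability to a limit that is at least
$1/2-\epsilon$. So, with probability tending to one, every $G(a)$ with $a\ne0$ has at
least $(1/2-2\epsilon)p$ positive eigenvalues. Replacing $a$ by $-a$ gives the same bound
for the negative eigenvalues. The result follows because \eqref{e:pn} can be written as
$d(u)=p-\max(d_+(u),d_-(u))$. \qed

\subsection{Canonical angles and proof of Proposition \ref{p:out}}
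\label{s:proof-out}

The canonical angles $\theta_1,\ldots,\theta_k\in(0,\pi/2)$ between $V_1$ and $V_2$ have a
joint density proportional to
\begin{equation}\label{e:angles}
\prod_{a<b}|\cos^2\theta_a-\cos^2\theta_b|\ \prod_a\sin^{q-k}\theta_a ;
\end{equation}
see, e.g., \citet{aek06}. The space $\RR^p$ is the orthogonal sum of $(V_1+V_2)^\perp$, of
dimension $q-k$, and the $k$ planes spanned by the pairs of canonical vectors. On the
first summand, $Z=\lambda^2I$. On the $a$th plane, $Z$ has determinant $\lambda^2$ and
trace
\begin{equation}\label{e:y}
\lambda y_a:=(1+\lambda)^2\cos^2\theta_a-2\lambda .
\end{equation}
Its eigenvalues there are $\lambda z_a$ and $\lambda/z_a$, where $y_a=z_a+1/z_a$.

The points $y_a$ lie in $(-2,\lambda+1/\lambda)$. We call $[-2,2]$ the \textit{bulk};
there $|z_a|=1$. For a point $y>2$, we write $y=w+1/w$ with $w>1$, and $\zeta=\lambda w$.
The point is an \textit{outlier} if $\zeta>r$, in which case $w>5$. Thus ${\cal E}$ is the
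event that there are no outliers.

Let $\alpha=(q-k-1)/2$ and fix $\tau\in[0,1)$. By \eqref{e:angles} and \eqref{e:y}, the
product of $\Phi_\tau$ and the density of the $y_a$ is proportional to
$$
W(y_1,\ldots,y_k)=\Phi_\tau\prod_{a<b}|y_a-y_b|\
\prod_a(y_a+2)^{-1/2}(1+\lambda^2-\lambda y_a)^\alpha .
$$
We move the outliers into the bulk one at a time. The first step is a weighted
Bernstein--Walsh inequality \citep[cf.][]{st97}, which we prove directly.

\medskip
\noindent\textit{Step 1: moving one outlier.} Fix all points but one, and index the fixed
points by $b$. Define, for $|z|<1/\lambda$,
$$
h(z)=(1-\lambda z)^\alpha(1-\tau\lambda^2z^2)^{-m/2}\prod_\xi(1-\tau\lambda z\xi)^{-m/2},
$$
where $\xi$ runs over the $p-2$ eigenvalues of $Z$ that do not belong to the free point.
These eigenvalues are closed under conjugation. So $h$ is analytic and is positive for
real $z$. As a function of the free point $y=z+1/z$,
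$$
W(y)=c_0\,(y+2)^{-1/2}\,h(z)h(1/z)\prod_b|y-y_b|,
$$
where $c_0$ does not depend on $y$. Put $g(z)=(1-z)h(z)^2\prod_b(z^2-y_bz+1)$. The
substitution $y=2\cos\phi$ gives
$$
\int_{-2}^2W(v)\,dv=\frac{c_0}2\int_0^{2\pi}|g(e^{i\phi})|\,d\phi .
$$

Now let $y=w+1/w$ be an outlier. Set $\beta_b=|w-w_b|/(ww_b-1)$ if $y_b$ is an outlier, and
$\beta_b=1$ otherwise. The function $g$ vanishes at $1/w_b$ for each outlier $y_b$. Divide
$g$ by the factors $(z-1/w_b)/(1-z/w_b)$, which have modulus one on the unit circle and
modulus $\beta_b$ at $1/w$. Cauchy's formula for the quotient gives
$$
c_0|g(1/w)|\le\frac{\prod_b\beta_b}{\pi(1-1/w)}\int_{-2}^2W(v)\,dv .
$$
Since $\pi(1-1/w)^2(y+2)^{1/2}\ge1$, we conclude that
\begin{equation}\label{e:move}
W(y)\le w^{k-1}\,\frac{h(w)}{h(1/w)}\,\prod_b\beta_b\ \int_{-2}^2W(v)\,dv .
\end{equation}

\medskip
\noindent\textit{Step 2: the interaction terms.} With $\zeta=\lambda w$ and
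$\eta=\lambda/w$,
$$
\frac{h(w)}{h(1/w)}\le\Big(\frac{1-\zeta}{1-\eta}\Big)^\alpha(1-\tau\zeta^2)^{-m/2}
\exp\Big\{\frac m2\sum_{j\ge1}\frac{\tau^j}j(\zeta^j-\eta^j)\sum_\xi\xi^j\Big\}.
$$
We bound the exponential using $0\le\zeta^j-\eta^j\le\zeta^j$ and \eqref{e:lambda}. The
$q-k$ eigenvalues equal to $\lambda^2$ contribute a factor of at most $e^{k\zeta}$. Let
$J_b$ be $\beta_b$ times the factor contributed by the two eigenvalues of $y_b$, and put
$$
\omega=\exp\{(0.33+0.051/\lambda)\zeta\},\qquad D(\zeta)=(1-\tau\zeta^2)^{-(m-2)/4}.
$$
We claim that
\begin{equation}\label{e:J}
J_b\le\begin{cases}
\omega&\mbox{if $y_b$ is in the bulk},\\
\omega D(\zeta)&\mbox{if $y_b$ is not an outlier},\\
\omega D(\zeta)D(\zeta_b)&\mbox{if $y_b$ is an outlier}.
\end{cases}
\end{equation}
In the first case, $\lambda^j(z_b^j+z_b^{-j})\le2\lambda^j$, so that
$J_b\le e^{2.05\zeta}\le\omega$.

For the other two cases, redefine $\zeta_b=r$ when $y_b$ is not an outlier. Then
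$\lambda^j(z_b^j+z_b^{-j})\le\zeta_b^j+(\lambda/5)^j$, and hence
$J_b\le\beta_b(1-\tau\zeta\zeta_b)^{-m/2}e^{0.21\zeta}$. Moreover,
$$
\beta_b\le(1-\tau\zeta\zeta_b)e^{0.12\zeta}.
$$
If $y_b$ is not an outlier, this follows from $r\le0.1$. If it is, suppose by symmetry
that $w\ge w_b$; then $ww_b-1\ge w$ gives $\beta_b\le1-\zeta_b/\zeta\le1-\tau\zeta\zeta_b$.
Since $(1-\tau\zeta\zeta_b)^2\ge(1-\tau\zeta^2)(1-\tau\zeta_b^2)$, we obtain
$J_b\le e^{0.33\zeta}D(\zeta)D(\zeta_b)$. Finally,
$D(r)\le\exp\{mr^2/(4-4r^2)\}\le e^{0.051\zeta/\lambda}$, because $r\le\min(\zeta,0.1)$.
This proves \eqref{e:J}.

\medskip
\noindent\textit{Step 3: moving all outliers.} Suppose that the outliers are exactly the
$y_a$ with $a\in O$. Apply \eqref{e:move} to each of them in turn. When $y_a$ is treated,
the earlier members of $O$ are integration variables in the bulk, and we use the first
line of \eqref{e:J} for them. We use the third line for the later members of $O$, and the
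second line for the points outside $O$. In this way $D(\zeta_a)$ appears exactly once for
each $b\ne a$. Note that
\begin{equation}\label{e:count}
\frac m2+\frac{(k-1)(m-2)}4=\alpha+1-\kappa,
\end{equation}
which is where the count of parameters enters. Also
$e^{k\zeta}\omega^{k-1}\le e^{0.078q\zeta}$. Therefore
\begin{equation}\label{e:all}
W(y_1,\ldots,y_k)\le\prod_{a\in O}\Psi(y_a)\ \int_{[-2,2]^O}W\,\prod_{a\in O}dv_a,
\end{equation}
where $v_a$ replaces $y_a$ inside the integral, and
$$
\Psi(y)=w^{k-1}\Big(\frac{1-\zeta}{1-\eta}\Big)^\alpha
(1-\tau\zeta^2)^{-(\alpha+1-\kappa)}e^{0.078q\zeta}.
$$

By \eqref{e:count}, $\alpha-\kappa\ge0$, so that
$(1-\tau\zeta^2)^{-(\alpha-\kappa)}\le(1-\zeta^2)^{-(\alpha-\kappa)}$. We also have
$k=q\zeta/w$, $\alpha\ge0.49q-1/2$ and $-\alpha\log(1-\eta)\le q\eta/2=q\zeta/(2w^2)$. Hence
$$
w\Psi(y)\le\sqrt2\,\frac{(1-\zeta^2)^\kappa}{1-\tau\zeta^2}
\exp\Big\{q\zeta\Big[\frac{\log w}w+\frac1{2w^2}+0.078
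-0.49\,\frac{\log(1+\zeta)}\zeta\Big]\Big\}.
$$
If $\zeta\le0.2$, then $w\ge5$ bounds the bracket by $0.322+0.02+0.078-0.446<-0.02$. If
$\zeta\ge0.2$, then $w\ge10$ bounds it by $0.231+0.005+0.078-0.339<-0.02$. Since
$\zeta\ge0.01$ and $dy\le d\zeta/\lambda\le100w\,d\zeta$, the integral of $\Psi$ over all
outlier positions is at most $\epsilon_q\Lambda(\tau)$.

Integrating \eqref{e:all} shows that the configurations with outlier set $O$ contribute at
most $(\epsilon_q\Lambda(\tau))^{|O|}\,\EE[\Phi_\tau;{\cal E}]$ to $\EE\Phi_\tau$. Summing
over nonempty $O$ proves the proposition. \qed

\subsection{Proof of Proposition \ref{p:in}}
\label{s:proof-in}

Order the angles increasingly. For $a<b$, we have
$\cos^2\theta_a-\cos^2\theta_b=\sin(\theta_b-\theta_a)\sin(\theta_b+\theta_a)$, and
$(-\log\sin)''\ge1$ on $(0,\pi)$. So, on the convex set of ordered angles, minus the
logarithm of \eqref{e:angles} has Hessian at least $\rho I$, where $\rho=q-k$. By the
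Bakry--\'Emery criterion \citep[for convex domains, see][]{bl00}, every Lipschitz function
$F$ of the angles satisfies
\begin{equation}\label{e:lsi}
\mbox{Var}(F)\le\frac1\rho\,\EE|\nabla F|^2,\qquad
\EE[Fe^F]-\EE e^F\log\EE e^F\le\frac1{2\rho}\,\EE[|\nabla F|^2e^F].
\end{equation}
By \eqref{e:lambda}, $mk\le2q\le2.041\rho$.

Let $s_j^\circ$ be obtained from $s_j$ by replacing each $y_a$ by
$\min(y_a,r/\lambda+\lambda/r)$. Then $s_j^\circ=s_j$ on ${\cal E}$, and
$|s_j^\circ|\le pr^j$ everywhere. Let $\bar\zeta$ be $\max_i|\xi_i|$ truncated to the
interval $[5\lambda,r]$, and put $\bar w=\bar\zeta/\lambda\ge5$. Every point that is not an
outlier satisfies $y\le\bar w+1/\bar w$. For such a point,
$$
\Big|\frac{d(z^j+z^{-j})}{dy}\Big|=j\,|z^{j-1}+z^{j-3}+\ldots+z^{1-j}|
\le\frac{25}{24}\,j\bar w^{j-1},
$$
and by \eqref{e:y},
$|d(\lambda y)/d\theta|\le2(1+\lambda)\{\lambda(y+2)\}^{1/2}\le2.448\,\bar\zeta^{1/2}$.
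Also $d\zeta/d(\lambda y)=(1-w^{-2})^{-1}\le25/24$ for $w\ge5$. Hence, almost everywhere,
\begin{equation}\label{e:grad}
|\nabla s_j^\circ|\le2.55\,k^{1/2}j\,\bar\zeta^{j-1/2},\qquad
|\nabla\bar\zeta|\le2.55\,\bar\zeta^{1/2}.
\end{equation}

With $R=1.1$, define $F=F_1+F_2+F_3+23$, where
$$
F_1=\frac m4\sum_j\frac{R^j}j(s_j^\circ)^2,\qquad
F_2=\frac m4\sum_j\frac{R^j}j|s_{2j}^\circ|,\qquad F_3=rm\bar\zeta .
$$
By \eqref{e:Phi}, $|\Phi_\tau|\le e^F$ on ${\cal E}$ for $|\tau|\le R$. By
Lemma \ref{l:traces} below and $m\lambda\le2$, we have $\EE F\le C$. It therefore suffices
to show that $\log\EE e^F\le6\,\EE F$.

The Cauchy--Schwarz inequality and \eqref{e:grad} give
\begin{gather*}
|\nabla F_1|^2\le mF_1\sum_j\frac{R^j}j|\nabla s_j^\circ|^2
\le(2.55)^2mk\,\frac{Rr}{(1-Rr^2)^2}\,F_1\le15\,r\rho F_1,\\
|\nabla(F_2+F_3)|^2\le(1.42+2.55)^2r^2m^2k\bar\zeta\le33\,r\rho F_3 .
\end{gather*}
If $r=0.01$, these bounds give $|\nabla F|^2\le\rho F$. If $r=5\lambda$, then
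$F_3\le25m\lambda^2\le1$, and $(x+x')^2\le1.1x^2+11x'^2$ gives
$|\nabla F|^2\le\rho(1.65F_1+36.3)$. In both cases,
$$
|\nabla F|^2\le1.65\,\rho F .
$$
We finish with Herbst's argument for a self-bounded gradient \citep[cf.][]{bg99}. Let
$H(x)=\log\EE e^{xF}$. The second inequality in \eqref{e:lsi}, applied to $xF$, reads
$(H(x)/x)'\le0.825H'(x)$. Integrating over $(0,1)$ gives $H(1)-\EE F\le0.825H(1)$, and so
$H(1)\le6\,\EE F$. \qed

\subsection{Auxiliary result on traces}
\label{s:proof-aux}

The following lemma quantifies the cancellation described in Remark \ref{r:why}. Its proof
uses Proposition \ref{p:out}, \eqref{e:lsi} and \eqref{e:grad}, but not
Proposition \ref{p:in}.

\begin{lemma}\label{l:traces}
Assume (D). For large $p$, we have $\EE\bar\zeta\le C\lambda$ and
$\|s_j^\circ\|_2\le C\lambda2^{-j}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
The variable $\max_a\cos\theta_a$ is distributed as the operator norm of a $k\times k$
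corner of a Haar orthogonal matrix $\Omega$. For unit vectors $x,\tilde x$, we have
$\PP(|x'\Omega\tilde x|>v)\le2e^{-cpv^2}$. A union bound over two $1/4$-nets of the unit
sphere of $\RR^k$, each of size at most $9^k$, gives $\EE\max_a\cos^2\theta_a\le Ck/p$.
Since $\bar\zeta\le5\lambda+(1+\lambda)^2\max_a\cos^2\theta_a$, the first assertion follows.
Then \eqref{e:lsi} and \eqref{e:grad} give
\begin{equation}\label{e:var}
\mbox{Var}(s_j^\circ)\le C\lambda j^2r^{2j-2}\,\EE\bar\zeta\le C_1^2\lambda^24^{-j}
\end{equation}
with an absolute constant $C_1$.

For the means, we use a Schwinger--Dyson identity \citep[cf.][]{cgm09}. Write
$Q_i=Q_{V_i}$, $U_a=Q_1(Q_2Q_1)^{a-1}$ and $u_a=\tr U_a$. By \eqref{e:Q} and induction, the
two alternating words in $Q_1,Q_2$ of a given odd length have the same trace, and
\begin{equation}\label{e:u}
u_1=0,\qquad u_{a+1}=\tr(Q_2U_aQ_2)=(1-\lambda)s_a+\lambda u_a .
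\end{equation}
Let $K$ run over the matrices $e_ie_l'-e_le_i'$, $i<l$. Then $\sum_KKNK=N'-(\tr N)I_p$ for
every matrix $N$, and hence $\sum_K[K,[K,Q_2]]=-2pQ_2$. Replacing $Q_2$ by
$e^{xK}Q_2e^{-xK}$ does not change $\EE s_j$. Differentiating twice at $x=0$ and summing
over $K$ gives
$$
2p\,\EE s_j=\sum_{a+b=j}\EE\sum_K\tr\big([K,Q_2]U_a[K,Q_2]U_b\big),
$$
where $a,b\ge1$. Expanding the commutators, the inner sum equals
$$
2\tr(Z^aZ'^b)-2s_as_b-2s_j+u_{a+1}u_b+u_au_{b+1}.
$$
Therefore
\begin{equation}\label{e:SD}
(p+j-1)\,\EE s_j=\sum_{a+b=j}\EE\big[\tr(Z^aZ'^b)-s_as_b+u_{a+1}u_b\big].
\end{equation}

If $5^j\ge p^2$, then $|s_j^\circ|\le p10^{-j}\le\lambda2^{-j}$, since $\lambda\ge1/p$. We
may thus assume that $5^j<p^2$. For large $p$, Proposition \ref{p:out} then gives
\begin{equation}\label{e:clip}
\|s_j-s_j^\circ\|_2\le2p\,\PP({\cal E}^c)^{1/2}\le\lambda2^{-j}.
\end{equation}
On ${\cal E}$, we have $\cos^2\theta_a\le1.44r$, so that
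$\|Z\|\le\sqrt{0.144}+2\lambda+\lambda^2\le0.42$. Since $\EE Q_i^2=\lambda I_p$, we also
have $\EE\|Z\|_F^2=\lambda^2p$. Thus, with an absolute constant $C_2$,
$$
\frac1p\sum_{a+b=j}\EE|\tr(Z^aZ'^b)|
\le j\big\{(0.42)^{j-2}\lambda^2+\PP({\cal E}^c)\big\}\le C_2\lambda2^{-j}.
$$

We now show by induction that $\|s_j\|_2\le C_3\lambda2^{-j}$ whenever $5^j<p^2$, with
$C_3=C_1+C_2+3$. Suppose that this holds for all indices below $j$. By \eqref{e:u},
$\|u_a\|_2\le3C_3\lambda2^{-a}$ for $a\le j$. Then \eqref{e:SD} gives
$$
|\EE s_j|\le C_2\lambda2^{-j}+\frac{6j}p\,C_3^2\lambda^22^{-j}\le(C_2+1)\lambda2^{-j}
$$
for large $p$, because $j\le2\log p$. Together with \eqref{e:var} and \eqref{e:clip}, this
yields $\|s_j^\circ\|_2\le(C_3-1)\lambda2^{-j}$ and $\|s_j\|_2\le C_3\lambda2^{-j}$.
\end{proof}

\end{document}
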